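# Sharp Length and Complexity Bounds for Safeguarded Deep Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained networks are now common components of optimization algorithms, and a safeguard is needed to keep such algorithms convergent. For the Propagation and Optimization based Deep Model (PODM) of Liu et al., the available guarantee is qualitative: on a semi-algebraic objective, the iterates converge to a critical point. In this work, we determine how far the iterates can travel and how long they can remain nonstationary. Suppose that the graph of an objective on $\mathbb R^n$ has $s$ algebraic pieces, of degree $d$ in the variable and $e$ in the value. We prove that the steps inside any ball of radius $r$ have total length $O(sed^{n-1}r)$, with an explicit constant that is independent of the coefficients, the starting point and the network. We then allow the loss to be any $C^{k-1,1}$ function, so that the Kurdyka–Łojasiewicz inequality may fail, and prove that the steps are $p$-summable with $p=\min\{2,\,1+(n-1)/(k-1)\}$. Both results are sharp, and the lower bounds hold for every network.

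## 1 Introduction

Many learning and vision tasks lead to the model

$$\min_{x\in\mathbb R^n}\ \Phi(x):=f(x)+g(x),\tag{1}$$

with a smooth loss $f$ and a regularizer $g$ that may be nonconvex and discontinuous. Proximal gradient iterations for Eq. (1) are reliable but make no use of training data. Learned iterations use the data but can diverge.

Liu et al. [1] combine the two in PODM. A network proposes a point, a test checks its optimality error, and a proximal gradient step replaces any rejected proposal. Their main theorem assumes that $f$ is Lipschitz smooth, $g$ is proper and lower semi-continuous, and $\Phi$ is coercive. It concludes that the limit points form a compact set of critical points, and that the whole sequence converges if $\Phi$ is semi-algebraic.

This leaves two questions. In the semi-algebraic case, the length of the path is finite, but it is unclear whether bad conditioning or a bad network can make it arbitrarily large. Outside that case, the proof gives only square-summable steps, however smooth the loss is. We answer both questions.

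### 1.1 Our Contributions

Let $\mathcal N(\varepsilon)$ be the number of stages at which the computed subgradient has norm at least $\varepsilon$.

- For semi-algebraic $\Phi$, we strengthen convergence to an explicit length bound that holds in every ball (Theorem 1). It gives $\mathcal N(\varepsilon)=O(sed^{n-1}/\varepsilon)$ from the first stage on, with no Łojasiewicz exponent or constant.
- For semi-algebraic $g$ and arbitrary $f\in C^{k-1,1}$, we prove $p$-summability of the steps at the exact endpoint exponent (Theorem 2). The resulting bound $\mathcal N(\varepsilon)=O(\varepsilon^{-p})$ improves the classical exponent $2$ whenever $k>n$.
- We construct instances on which no network can beat these orders (Theorems 3 and 4).

The results also apply to the plain proximal gradient method, and to our knowledge they are new there too.

## 2 Existing Guarantees: Qualitative or Continuous in Time

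Earlier results fall into three groups.

The first group rests on the Kurdyka–Łojasiewicz (KL) inequality. Attouch, Bolte and Svaiter [2] obtain finite length from sufficient decrease and a relative error condition. Recent extensions treat non-descent methods [3] and learned denoisers [4]. Josz [5] bounds the length of gradient iterations uniformly in the starting point for a fixed smooth definable function. Subgradient sequences are studied through stratifications in [6, 7]. The constants in these works come from the geometry of the particular objective.

The second group is geometric and is closest to our work. D'Acunto and Kurdyka [8, 9] prove that continuous gradient trajectories of a degree $d$ polynomial have length $O(d^{n-1})$ in the unit ball, and that this order is attained. We borrow their comparison with a curve of points of least slope, and the use of Chebyshev polynomials for lower bounds. Our setting adds two difficulties: the objective may be discontinuous, and a step may skip whole ranges of values. Yomdin's quantitative Sard theorem [10, 11] passes from polynomials to smooth functions by Taylor approximation on cubes, and we use this idea too. It treats one scale at a time, so the endpoint in Theorem 2 needs a further packing argument across scales. Our smooth lower bound adapts the idea of Whitney's example [12].

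The third group concerns worst-case complexity. The order $\varepsilon^{-2}$ is essentially tight for gradient descent when the region visited or the dimension may grow [13, 14]. We determine what happens when both are fixed.

## 3 Building-Blocks of the Iteration

Throughout, $\nabla f$ is $L$-Lipschitz, $g$ is proper and lower semi-continuous, $\Phi$ is coercive, and $\Phi(x^0)<\infty$. We take $n\ge2$; a univariate problem can be placed on a line in $\mathbb R^2$. We write $\hat\partial$ for the Fréchet subdifferential and $\Delta^l=x^l-x^{l-1}$.

**Propagation Module:** At stage $l$, a trained module outputs a point $\tilde x^l$. We make no assumption on this point.

**Optimality Module:** Following [1], compute

$$u^l=\tilde x^l-\gamma^l\big(\nabla f(\tilde x^l)+\mu^l(\tilde x^l-x^{l-1})\big),\qquad x^l_{\mathcal G}\in\operatorname{prox}_{\gamma^lg}(u^l).$$

The error function of [1], which involves a fixed symmetric matrix $\mathbf H$, can be written as

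$$\psi^l=\nabla f(x^l_{\mathcal G})+\frac{u^l-x^l_{\mathcal G}}{\gamma^l}+\Big(\frac{\mu^l}{2}\mathbf I+\mathbf H\Big)(x^l_{\mathcal G}-x^{l-1}).$$

We set $x^l=x^l_{\mathcal G}$ if

$$\|\psi^l\|\le c^l\|x^l_{\mathcal G}-x^{l-1}\|\quad\text{and}\quad\Phi(x^l_{\mathcal G})\le\Phi(x^{l-1})-\sigma_0\|x^l_{\mathcal G}-x^{l-1}\|^2.\tag{2}$$

Otherwise, we take $x^l\in\operatorname{prox}_{\gamma^lg}(x^{l-1}-\gamma^l\nabla f(x^{l-1}))$. Here $\sigma_0>0$, the positive parameters $c^l,\mu^l$ are bounded, and $0<\gamma_-\le\gamma^l\le\gamma_+<1/L$. Put

$$\sigma=\min\Big\{\sigma_0,\frac{1/\gamma_+-L}{2}\Big\},\qquad\beta=\max\Big\{L+\frac1{\gamma_-},\ \sup_l\Big(c^l+\frac{\mu^l}2+\|\mathbf H\|\Big)\Big\}\ge\sigma.$$

**The Descent Test:** In [1], descent is deduced from the assumption that $x^l_{\mathcal G}$ globally minimizes an auxiliary energy. Under that assumption, the second test in Eq. (2) is redundant when $\sigma_0\le\mu^l/2-c^l$. The computed point need not be such a minimizer, and then the test is needed.

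For example, on $\mathbb R$ let $g=0$, and let $f(x)=1-x^2/2$ for $|x|\le1$ and $f(x)=(|x|-2)^2/2$ otherwise. Take $\mu^l=1/2$, $\mathbf H=1/4$, $\gamma^l=2/3$ and the network $x\mapsto-2x$. From $x^{l-1}=\mp1$, the modules of [1] give $\tilde x^l=\pm2$, $x^l_{\mathcal G}=\pm1$ and $\psi^l=0$. With the first test alone, the iterates alternate between two noncritical points.

## 4 Quantitative Convergence of PODM

We first treat semi-algebraic objectives and then general smooth losses. All proofs are in the supplemental materials.

### 4.1 Semi-algebraic Models: An Explicit Length Guarantee

**Proposition 1.** *Every stage produces a vector $w^l\in\hat\partial\Phi(x^l)$ such that*

$$\sigma\|\Delta^l\|^2\le\Phi(x^{l-1})-\Phi(x^l),\qquad\|w^l\|\le\beta\|\Delta^l\|,\tag{3}$$

$$\Phi(y)\ge\Phi(x^l)+\langle w^l,y-x^l\rangle-\tfrac\beta2\|y-x^l\|^2\quad\text{for all }y.\tag{4}$$

Accordingly, $\mathcal N(\varepsilon)=\#\{l\ge1:\|w^l\|\ge\varepsilon\}$.

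For positive integers $s,d,e$, we say that $\Psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ has **type** $(s,d,e)$ if

$$\{(x,\Psi(x)):\Psi(x)<\infty\}=\bigcup_{j=1}^s\{(x,t)\in U_j:Q_j(x,t)=0\},$$

where each $U_j\subset\mathbb R^{n+1}$ is open and each $Q_j$ is a real polynomial of degree at most $d$ in $x$ and at most $e$ in $t$. Every semi-algebraic function has a type, since equations can be merged into a sum of squares. A polynomial of degree $d$ has type $(1,d,1)$.

The next proposition limits how many values can be taken at nearly critical points, at all scales simultaneously.

**Proposition 2.** *Let $\Psi$ have type $(s,d,e)$, let $B$ be a closed ball of radius $r$, and set*

$$A=2n^2\,10^n\,sed^{n-1},\qquad M=4(n+1)\,6^{n+1}sed^n.$$

*Let $I_l$ be finitely many compact intervals with nonempty disjoint interiors. Suppose that $y_l\in B$, $\Psi(y_l)\in I_l$, $w_l\in\hat\partial\Psi(y_l)$ and $\|w_l\|<\lambda_l$. Then, after discarding at most $M$ indices for each distinct value of $\lambda_l$, we have $\sum_l|I_l|/\lambda_l\le Ar$.*

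**Theorem 1.** *(Length in Every Ball) For every propagation module, the sequence generated by PODM has the following properties.*

1. *Its limit points form a nonempty compact set.*
2. *Every limit point $x^*$ satisfies $0\in\hat\partial\Phi(x^*)$.*
3. *If $\Phi$ has type $(s,d,e)$, then for every closed ball $B$ of radius $r$,*

$$\sum_{l:\ x^{l-1},\,x^l\in B}\|\Delta^l\|\ \le\ 6n^2\,10^n\,\frac\beta\sigma\,sed^{n-1}\,r.\tag{5}$$

*In case 3, the whole sequence converges to a critical point. If $\{\Phi\le\Phi(x^0)\}$ lies in a ball of radius $R$, then for all $\varepsilon>0$,*

$$\mathcal N(\varepsilon)\le6n^2\,10^n\,\frac{\beta^2}\sigma\,sed^{n-1}\,\frac R\varepsilon.$$

For instance, the sparse coding models $\|\mathbf Dx-\mathbf o\|^2+\lambda\|x\|_{0.8}^{0.8}$ of [1] form one semi-algebraic family, so they have a common type. The dictionary therefore enters Eq. (5) only through $L$ and the choice of step sizes. Its condition number plays no role.

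### 4.2 General Smooth Losses: The Exact Summability Exponent

Now only $g$ is assumed semi-algebraic. Fix a closed ball $B$ and an integer $k\ge2$. Suppose that $f$ is $C^{k-1}$, and that its derivatives of order $k-1$ are $F$-Lipschitz within distance $\sqrt n$ of $B$. The case $k=2$ is the smoothness assumed in [1].

Consider the half-open dyadic cubes $W$ of side $r_W\le1$ that meet $B$. A point $y\in W$ is **$a$-critical for $W$** if some $w\in\hat\partial\Phi(y)$ has $\|w\|\le ar_W^{k-1}$. The cube is **$a$-active** if it contains such a point. It is **$a_0$-flat** if $\Phi$ is finite and $C^1$ near $W$ and $\|\nabla\Phi\|\le a_0r_W^{k-1}$ on $W$.

**Proposition 3.** *There is $a_0=a_0(n,k,g,F)$ such that, for every $a>0$, the following hold with a constant $C=C(a,n,k,g,B,F)$.*

1. *The values of $\Phi$ at the $a$-critical points for $W$ lie in at most $C$ intervals of length $Cr_W^k$.*
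2. *The cubes that are $a$-active and not $a_0$-flat, of all sizes together, satisfy $\sum_Wr_W^n\le C$.*

**Theorem 2.** *(Summability without the KL Inequality) Under these assumptions, suppose that $B\supset\{\Phi\le\Phi(x^0)\}$. Then, for every propagation module,*

$$\sum_{l\ge1}\|\Delta^l\|^p\le C,\qquad p=\min\Big\{2,\ 1+\frac{n-1}{k-1}\Big\},$$

*where $C$ depends only on $n,k,g,B,F,\sigma,\beta$. Hence $\mathcal N(\varepsilon)\le C\beta^p\varepsilon^{-p}$, and $\mathcal N(\varepsilon)=o(\varepsilon^{-p})$ for each fixed run.*

In particular, every $C^\infty$ loss gives $\mathcal N(\varepsilon)=O(\varepsilon^{-1-\eta})$ for all $\eta>0$. Theorem 2 does not assert that the iterates converge.

## 5 Worst-Case Instances

The following results hold for every sequence satisfying Eq. (3) with $w^l\in\hat\partial\Phi(x^l)$, and hence for every network. The numbers $L,\sigma,\beta>0$ are fixed.

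### 5.1 Semi-algebraic Models

**Theorem 3.** *For all $s,d,e\ge1$ and all sufficiently small $\varepsilon$, there are a semi-algebraic instance of type $(2s+1,2d,2e)$, with domain in a ball of radius $2\sqrt n$, and a point $x^0$, such that*

$$\sum_l\|\Delta^l\|\ge\frac{sed^{n-1}}{200},\qquad\mathcal N(\varepsilon)\ge c_n\,\sigma\,\frac{sed^{n-1}}{\varepsilon},$$

*where $c_n>0$ depends only on $n$.*

Thus Theorem 1 has the right order in $s$, $d$, $e$ and $\varepsilon$ simultaneously. Taking $d=2$ shows that exponential growth in $n$ cannot be avoided.

### 5.2 General Smooth Losses

**Theorem 4.** *Let $k\ge2$, let $\nu$ be real with $\nu\ge k$ and $\nu>n$, and let $g$ be the indicator of the closed ball of radius $2$ about the origin. For all sufficiently small $\varepsilon$, there are an $L$-smooth loss $f$, whose derivatives of order $k-1$ are $1$-Lipschitz, and a point $x^0$, such that*

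$$\mathcal N(\varepsilon)\ge c\,\varepsilon^{-1-(n-1)/(\nu-1)},$$

*where $c>0$ is independent of $\varepsilon$.*

If $k>n$, the choice $\nu=k$ shows that the worst case is exactly of order $\varepsilon^{-p}$. If $k\le n$, we let $\nu\downarrow n$. In both cases, the uniform bound of Theorem 2 fails for every exponent below $p$.

## 6 Conclusions

This paper turned the convergence theorem for PODM into sharp non-asymptotic estimates. On semi-algebraic models, the worst-case path length has order $sed^{n-1}$. For $C^{k-1,1}$ losses, the exact exponent of uniform summability is $\min\{2,1+(n-1)/(k-1)\}$. These are worst-case statements in fixed dimension, and they leave room for a trained network to help on a particular data distribution. We have not determined the best base of the exponential factor in Eq. (5).

## References

[1] R. Liu, S. Cheng, X. Liu, L. Ma, X. Fan, Z. Luo. A bridging framework for model optimization and deep propagation. *NeurIPS*, 2018.

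[2] H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137, 2013.

[3] J. Qiu, B. Ma, X. Li, A. Milzarek. A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273.

[4] H. Pritchard, R. Parhi. Plug-and-play methods provably converge even with improperly trained denoisers: convergence by architectural design. arXiv:2609.33087.

[5] C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.* 202, 2023.

[6] L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.

[7] E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.

[8] D. D'Acunto, K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.* 38, 2006.

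[9] D. D'Acunto, K. Kurdyka. Bounding the length of gradient trajectories. *Ann. Polon. Math.* 127, 2021.

[10] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

[11] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[12] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

[13] C. Cartis, N. I. M. Gould, Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20, 2010.

[14] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[15] W. Fulton. *Intersection Theory*. Springer, 1984.

[16] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[17] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

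[18] J. Alber, R. Niedermeier. On multidimensional curves with Hilbert property. *Theory Comput. Syst.* 33, 2000.

---

# Supplemental Materials

Section A lists the standard facts we use. Section B proves the upper bounds, and Section C proves the lower bounds.

## A Standard Facts

**(F1)** A subset of $\mathbb C^m\times\mathbb C$ defined by polynomials of degree at most $D$ in the first factor and $E$ in the second has at most $(m+1)D^mE$ irreducible components. Indeed, it is an open part of a linear section of the Segre–Veronese variety of that degree, and Bézout's inequality applies [15].

**(F2)** A semi-algebraic function is $C^k$ outside a closed semi-algebraic set of dimension less than that of the ambient space. The boundary of a semi-algebraic subset of $\mathbb R^n$ has dimension less than $n$. A semi-algebraic family of nonempty sets has a semi-algebraic selection [16].

**(F3)** For a semi-algebraic family of subsets of $\mathbb R^n$ of dimension less than $n$, there is a constant $C$ with the following property. When any cube is divided into $K^n$ equal closed cubes, each member of the family meets at most $CK^{n-1}$ of them [11, Ch. 5].

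**(F4)** Suppose that a jet of order $k-1$ on a closed set has entries bounded by $C_0$, and that its Taylor remainders satisfy $|R_\alpha(x,y)|\le C_0\|x-y\|^{k-|\alpha|}$. Then it extends to a function on $\mathbb R^n$ whose derivatives of orders $0,\dots,k-1$ are bounded and Lipschitz with constant $C(n,k)C_0$ [17, Ch. VI].

**(F5)** The grid $\{0,\dots,2^m-1\}^n$ has a Hilbert ordering: consecutive points are neighbors, and each dyadic block is visited in one uninterrupted run [18].

## B Proofs of the Upper Bounds

### Proof of Proposition 1

The proximal maps are nonempty because $\Phi$ is bounded below and $\gamma^l<1/L$. In both branches, $x^l\in\operatorname{prox}_{\gamma^lg}(u)$ for some $u$. Put $w^l=\nabla f(x^l)+(u-x^l)/\gamma^l$. Minimality gives

$$g(y)\ge g(x^l)+\frac{\langle u-x^l,y-x^l\rangle}{\gamma^l}-\frac{\|y-x^l\|^2}{2\gamma^l}.$$

Adding the lower quadratic bound for $f$ yields Eq. (4), so $w^l\in\hat\partial\Phi(x^l)$.

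For an accepted proposal, Eq. (3) follows from Eq. (2). For the fallback, $w^l=\nabla f(x^l)-\nabla f(x^{l-1})-\Delta^l/\gamma^l$, so $\|w^l\|\le\beta\|\Delta^l\|$. The display at $y=x^{l-1}$ and the upper quadratic bound for $f$ give a decrease of at least $\frac12(1/\gamma^l-L)\|\Delta^l\|^2$. $\square$

### Proof of Proposition 2

Assign each index to a piece containing $z_l=(y_l,\Psi(y_l))$. It suffices to treat one piece $\{Q=0\}\cap U$, with $s=1$ in the constants. Center $B$ at the origin.

**Step 1: Smoothing.** For $\zeta>0$, put

$$G(x,t)=Q(x,t)^2+\zeta(\|x\|^2-r^2),\qquad Z=\{G=0\}\subset B\times\mathbb R.$$

For almost every $\zeta$, we have $\nabla G\ne0$ on $Z$. Where $\|x\|<r$, this is Sard's theorem for $Q^2/(r^2-\|x\|^2)$. Where $\|x\|=r$, we have $Q=0$ and $\nabla G=(2\zeta x,0)$. Define on $Z$

$$\omega=\frac{\|\nabla_xG\|}{|\partial_tG|}\in[0,\infty],\qquad h=\frac{\|\nabla_xG\|^2}{\|\nabla G\|^2}=\frac{\omega^2}{1+\omega^2}.$$

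The function $h$ is smooth.

Let $\xi_l=(w_l,-1)$. Choose $\eta\in(0,1/4)$ with $(\|w_l\|+4\eta)/(1-4\eta)<\lambda_l$ for all $l$. Near $z_l$, the set $\{Q=0\}$ lies in the graph of $\Psi$. Hence there is $0<\tau<\frac12\min_l|I_l|$ such that

$$\langle\xi_l,z-z_l\rangle\le\eta\|z-z_l\|\quad\text{whenever }Q(z)=0,\ \|z-z_l\|\le\tau.$$

Maximize

$$\phi_l(z)=\langle\xi_l,z-z_l\rangle-(2\eta/\tau)\|z-z_l\|^2$$

over $\{G\le0,\ \|z-z_l\|\le\tau\}$. The point $z_l$ is feasible and has value zero. On the sphere $\|z-z_l\|=\tau$, we have $\phi_l\le-\eta\tau$ where $Q=0$. Since $\{G\le0\}\subset\{Q^2\le\zeta r^2\}$, compactness shows that for small $\zeta$ a maximizer $z_l'$ is off this sphere.

The vector $\nabla\phi_l(z_l')$ is within $4\eta$ of $\xi_l$, so it is nonzero. Therefore $z_l'\in Z$, and this vector is normal to $Z$. We fix one $\zeta$ that works for all $l$ and obtain

$$z_l'\in Z,\qquad\|z_l'-z_l\|\le\tau,\qquad\omega(z_l')<\lambda_l.$$

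**Step 2: Discarding indices.** For each distinct value $\lambda$ of the $\lambda_l$, choose $\lambda'<\lambda$ that exceeds all the corresponding $\omega(z_l')$ and for which $\lambda'^2/(1+\lambda'^2)$ is a regular value of $h$ on $Z$. Let

$$T_\lambda=\{t:\ \omega(x,t)\le\lambda'\text{ for some }x\text{ with }(x,t)\in Z\}.$$

This set is closed. Discard $l$ if $I_l\not\subset T_{\lambda_l}$. The height of $z_l'$ lies in $T_{\lambda_l}$, so each discarded interval is within $\tau$ of a boundary point of $T_{\lambda_l}$. Any real number is within $\tau$ of at most two intervals. It remains to count boundary points.

Let $t_0\in\partial T_\lambda$, and take $z=(x,t_0)\in Z$ with $\omega(z)\le\lambda'$. Then $\partial_tG(z)\ne0$. Put $E=\|\nabla_xG\|^2-\lambda'^2(\partial_tG)^2$. Since $t_0$ is not interior to $T_\lambda$, the implicit function theorem leaves two possibilities:

- $z$ lies in $V_1=\{G=0,\ \nabla_xG=0\}$;
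- $\nabla_xG(z)\ne0$, and $z$ lies in $V_2=\{G=E=0,\ \nabla_xG\wedge\nabla_xE=0\}$.

Regard $V_1$ and $V_2$ as complex varieties. In the first case, $dt$ is a multiple of $dG$ at the points of $V_1$ near $z$. In the second, $dG$ and $dE$ are independent at $z$ by the choice of $\lambda'$, so $dt$ is a combination of them at the points of $V_2$ near $z$. In either case, $t$ is constant on each irreducible component through $z$.

The defining equations have bidegree at most $(6d,6e)$. By (F1), $T_\lambda$ has at most $2(n+1)6^{n+1}ed^n$ boundary points. Thus at most $M$ indices are discarded for each $\lambda$.

**Step 3: A curve of small slope.** Let $I$ be the union of the remaining intervals. For almost every $t\in I$, the fiber $Z_t=\{x:G(x,t)=0\}$ is nonempty and compact, and $\nabla_xG\neq0$ on it. For such $t$, Sard's theorem shows that $h(\cdot,t)+\langle v,\cdot\rangle$ is a Morse function on $Z_t$ for almost every $v\in\mathbb R^n$. By Fubini's theorem, we can fix an arbitrarily small $v$ for which it is Morse for almost every $t$.

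Let $x(t)$ be a semi-algebraic selection of its minimizers. It is $C^1$ outside a finite set. For $t\in I_l$, the minimum of $\omega$ on the fiber is at most $\lambda_l'<\lambda_l$. Hence $\omega(x(t),t)\le\lambda_l$ if $v$ is small enough. Differentiating $G(x(t),t)=0$ gives $1\le\lambda_l\|x'(t)\|$. Therefore

$$\sum_l\frac{|I_l|}{\lambda_l}\le\sum_{i=1}^n\int_I|x_i'(t)|\,dt.\tag{6}$$

The points $(x(t),t)$ lie on the complex variety $\mathcal C$ defined by $G=0$ and $\nabla_xG\wedge(\nabla_xh+v)=0$, with denominators cleared. These equations have bidegree at most $(10d,10e)$.

For almost every $t$, the minimizer is nondegenerate and $x(\cdot)$ is $C^1$ near $t$. The holomorphic implicit function theorem, applied to the Lagrange system, then shows that $\mathcal C$ is locally the graph of a holomorphic extension of $x(\cdot)$. If also $x_i'(t)\ne0$, the point $(x(t),t)$ is isolated in $\mathcal C\cap\{x_i=x_i(t)\}$.

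By (F1) with $m=n-1$, each hyperplane $\{x_i=c\}$ contains at most $n10^ned^{n-1}$ such points. Integrating this count over $c\in[-r,r]$ bounds each integral in Eq. (6) by $2rn10^ned^{n-1}$. Summing over $i$ gives $Ar$. $\square$

### Proof of Theorem 1

By Eq. (3) and coercivity, the sequence is bounded, which proves item 1. Also, $\Delta^l\to0$ and $w^l\to0$. Lower semi-continuity and Eq. (4) give $\Phi(y)\ge\Phi(x^*)-\frac\beta2\|y-x^*\|^2$ for every limit point $x^*$ and every $y$. This proves item 2.

For item 3, put

$$\delta_l=\big(\Phi(x^{l-1})-\Phi(x^l)\big)^{1/2},\qquad b=\beta/\sqrt\sigma.$$

Then $\|\Delta^l\|\le\delta_l/\sqrt\sigma$ and $\|w^l\|\le b\delta_l$. Let $l_1$ be the first index in the sum in Eq. (5), and let $\Lambda$ be any finite set of later indices in that sum with $\delta_l>0$. Since $\|w^{l_1}\|\le2\beta r$, Eq. (4) gives

$$\sum_{l\in\Lambda}\delta_l^2\le\Phi(x^{l_1})-\inf_B\Phi\le6\beta r^2.\tag{7}$$

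Apply Proposition 2 with $y_l=x^l$, $I_l=[\Phi(x^l),\Phi(x^{l-1})]$, and $\lambda_l$ the power of two in $(b\delta_l,2b\delta_l]$. The retained indices satisfy $\sum\delta_l\le2bAr$.

For any $\tau>0$, the discarded indices with $\delta_l\le\tau$ contribute at most $4M\tau$, by a geometric sum. Those with $\delta_l>\tau$ contribute at most $6\beta r^2/\tau$, by Eq. (7). Optimizing $\tau$ gives $4r\sqrt{6M\beta}$. Including the step $l_1$, the sum in Eq. (5) is at most

$$r\Big(2+2A\frac\beta\sigma+4\sqrt{6M\beta/\sigma}\Big).$$

Now use $\beta\ge\sigma$, together with $\sqrt{sed^n}\le sed^{n-1}$ and $2+48\sqrt{(n+1)6^n}\le2n^210^n$ for $n\ge2$. This proves Eq. (5).

A ball containing $\{\Phi\le\Phi(x^0)\}$ contains all iterates, so the sequence has finite length. Finally, $\varepsilon\,\mathcal N(\varepsilon)\le\beta\sum_l\|\Delta^l\|$. $\square$

### Proof of Proposition 3

Write $r=r_W$. Let $P_W$ be the Taylor polynomial of $f$ of degree $k-1$ at the center of $W$, and put $\Psi_W=g+P_W$. For some $C_1=C_1(n,k,F)>0$,

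$$|f-P_W|\le C_1r^k,\qquad\|\nabla f-\nabla P_W\|\le C_1r^{k-1}\quad\text{on }\overline W.\tag{8}$$

**Item 1.** If $g$ has type $(s,d,e)$, then every $\Psi_W$ has type $(s,d+e(k-1),e)$. At an $a$-critical point, $\Psi_W$ has a Fréchet subgradient of norm less than $\lambda=(a+2C_1)r^{k-1}$.

Apply Proposition 2 with intervals of length $\lambda r$ and a ball of radius $\sqrt n\,r$. It shows that any $\lambda r$-separated set of values of $\Psi_W$ at such points has at most $M+A\sqrt n$ elements. A maximal separated set and Eq. (8) give the required intervals.

**Item 2.** By (F2), there is a closed semi-algebraic set $\Sigma_0$ of dimension less than $n$, outside which $g$ is locally either $C^k$ or identically $+\infty$. Let $W$ be active with $\overline W\cap\Sigma_0=\emptyset$. Then $g$ is finite and $C^k$ near $\overline W$. The sets

$$E_W=\{x\in\overline W:\|\nabla\Psi_W(x)\|\le2C_1r^{k-1}\}$$

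belong to one semi-algebraic family, and so do their boundaries. By (F3), there is a fixed power of two $K$ such that some dyadic subcube $W'\subset W$ of side $r/K$ has closure disjoint from $\partial E_W$. There are two cases.

*Case 1: $\overline{W'}\cap E_W=\emptyset$.* By Eq. (8), $\|\nabla\Phi\|>C_1r^{k-1}$ on $W'$. We call $W'$ the hole of $W$.

*Case 2: $\overline{W'}\subset E_W$.* Let $|\alpha|=k$, and write $\partial^\alpha=\partial^{\alpha'}\partial_i$. Take the mixed difference of order $\alpha'$ of $\partial_i\Psi_W$ inside $W'$, with increment $r/(Kk)$. Since $\partial^\alpha P_W=0$, the mean value theorem gives a point of $W'$ where

$$|\partial^\alpha g|\le\Theta:=2^kC_1(Kk)^{k-1}.$$

Let $\Sigma$ be the union of $\Sigma_0$ and the boundaries of the sets $\{x\in\operatorname{dom}g\setminus\Sigma_0:|\partial^\alpha g(x)|\le\Theta\}$, for $|\alpha|=k$. It does not depend on $W$ and has dimension less than $n$.

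Suppose that $\overline W\cap\Sigma=\emptyset$ in Case 2. By connectedness, all derivatives of $\Psi_W$ of order $k$ are bounded by $\Theta$ on $W$. Thus $\nabla\Psi_W$ differs on $W$ by $O(r^{k-1})$ from a polynomial of degree at most $k-2$. This polynomial is $O(r^{k-1})$ on $W'$, and hence on $W$, by rescaling and equivalence of norms. By Eq. (8), $W$ is $a_0$-flat for a constant $a_0$ independent of $a$.

Consequently, an active cube that is not flat either has closure meeting $\Sigma$ or has a hole. By (F3), cubes of the first kind with side $r$ have total volume $O(r)$, which is summable over dyadic $r$.

For the second kind, suppose that the holes of $W_1$ and $W_2$ meet, with sides $r_2\le r_1$. If $r_2\le r_1/K$, then $W_2$ is contained in the hole of $W_1$. Since $W_2$ is active, this forces $C_1r_1^{k-1}<ar_2^{k-1}$. In all cases, therefore, $r_2/r_1$ is bounded below. Each point thus belongs to boundedly many holes. The holes lie in a fixed bounded set, so $\sum r_W^n=K^n\sum\operatorname{vol}(W')\le C$. $\square$

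### Proof of Theorem 2

We keep $\delta_l$ and $b$ from the proof of Theorem 1. The first step is bounded by the diameter of $B$. Eq. (7), which does not use semi-algebraicity, bounds $\sum_{l\ge2}\delta_l^2$. This settles the case $k\le n$.

Let $k>n$, so that $p<2$. The indices with $\delta_l>2$ are again controlled by Eq. (7). For dyadic $\varepsilon\le1$, let

$$\Lambda_\varepsilon=\{l\ge2:\varepsilon<\delta_l\le2\varepsilon\}.$$

The values $\Phi(x^l)$, for $l\in\Lambda_\varepsilon$, are $\varepsilon^2$-separated.

For $l\in\Lambda_\varepsilon$, start with the largest dyadic cube containing $x^l$ whose side satisfies $r^{k-1}\le\varepsilon$. Pass to the child containing $x^l$ until the cube is not $a_0$-flat or $r^k\le\varepsilon^2$. Call the result $W_l$.

If $W_l$ is the starting cube, then $\|w^l\|\le2b\varepsilon\le2^kbr^{k-1}$. Otherwise its parent is flat, so $\|w^l\|\le a_0(2r)^{k-1}$. In both cases, $x^l$ is $a$-critical for $W_l$ with $a=2^k\max\{b,a_0\}$, and $r\ge\varepsilon^{2/k}/2$. By Proposition 3(1), each cube $W$ satisfies

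$$\#\{l\in\Lambda_\varepsilon:W_l=W\}\le C\,(1+r_W^k/\varepsilon^2).$$

At most $C\varepsilon^{-2n/k}$ of the selected cubes have $r^k\le\varepsilon^2$. They contribute at most $C\varepsilon^{p-2n/k}$ to $\sum\delta_l^p$. This is summable over dyadic $\varepsilon$, because

$$p-\frac{2n}k=\frac{(k-2)(k-n)}{k(k-1)}>0.$$

Every other selected cube is active and not flat. Its contribution over all classes is at most

$$C\sum_{\text{dyadic }\varepsilon\ge r_W^{k-1}}r_W^k\,\varepsilon^{p-2}\le C\,r_W^{k+(k-1)(p-2)}=C\,r_W^n.$$

Proposition 3(2) now gives $\sum_{l\ge2}\delta_l^p\le C$.

The bound on $\mathcal N(\varepsilon)$ follows from $\|w^l\|\le\beta\|\Delta^l\|$. For a fixed run, $\varepsilon^p\mathcal N(\varepsilon)\le\sum_l\min\{\|w^l\|,\varepsilon\}^p\to0$ by dominated convergence. $\square$

## C Proofs of the Lower Bounds

### Proof of Theorem 3

Let $T_m$ be the Chebyshev polynomials, and put $N=ed^{n-1}$. Let $u:[0,1]\to[-\frac12,\frac12]$ be a triangle wave that sweeps its range $s$ times at speed $s$. Define a curve $x(\tau)$, $\tau\in[0,1]$, by

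$$x_1=T_e(u(\tau)),\qquad x_{i+1}=T_d(x_i)\quad(1\le i\le n-2),\qquad x_n=T_d(x_{n-1})+\frac\tau{100}.$$

The last equation expresses $\tau$ as a polynomial in $x$, so the curve is embedded. It lies in the ball of radius $2\sqrt n$.

Put $\eta=3nsN\varepsilon$ and $f=0$. Let $g(x(\tau))=-\eta\tau$, with $g=+\infty$ off the curve. The graph of $g$ consists of $s$ open arcs and $s+1$ points. Substituting $\tau=-t/\eta$ and summing the squares of the equations shows that $\Phi$ has type $(2s+1,2d,2e)$.

We have $x_n=T_N(u(\tau))+\tau/100$. The variation of $T_N$ on $[-\frac12,\frac12]$ is at least

$$N\int_{\pi/3}^{2\pi/3}\sin^2(N\theta)\,d\theta\ge\frac{\pi N}6-\frac12\ge\frac N{50}.$$

Hence the curve has length at least $sN/100$. Since $|T_m'|\le2m$ on this interval, its speed is at most $3nsN$. For $\tau<1$, differentiating from the right along the curve shows that every $w\in\hat\partial\Phi(x(\tau))$ has $\|w\|\ge\eta/(3nsN)=\varepsilon$.

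Start at $x(0)$ and write $x^l=x(\tau_l)$. By Eq. (3), the $\tau_l$ are nondecreasing and $\sum_l\|\Delta^l\|^2\le\eta/\sigma$. Thus $w^l\to0$, and there is a first index $K$ with $\tau_K=1$.

Each step is at most $\sqrt{\eta/\sigma}$. So the mesh of $\tau_0,\dots,\tau_K$ tends to zero with $\varepsilon$, uniformly over all admissible sequences. For small $\varepsilon$, the inscribed polygon therefore has length at least $sN/200$. The Cauchy–Schwarz inequality gives

$$K\ge\frac\sigma\eta\Big(\frac{sN}{200}\Big)^2=\frac{\sigma sN}{120000\,n\,\varepsilon},$$

and $\mathcal N(\varepsilon)\ge K-1$. $\square$

### Proof of Theorem 4

Constants in this proof depend only on $n,k,\nu,L,\sigma,\beta$.

**Step 1: A long curve with separated parts.** Let $N=2^m$ and $\theta=n/\nu<1$. Define $\varphi(0)=0$ and

$$\varphi(i)-\varphi(i-1)=\lceil2^{\theta v(i)}\rceil,$$

where $2^{v(i)}$ is the largest power of two dividing $i$. Since $\theta<1$, a dyadic interval of $2^j$ indices is mapped into an interval of length at most $C2^j$.

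Apply $\varphi$ to each coordinate of the ordering in (F5), and join consecutive nodes by straight edges. This gives a self-avoiding lattice path of diameter at most $CN$ and length comparable to $N^n$. We claim that the arc between any two of its points at distance $\delta$ has length at most

$$C(\delta+\delta^\nu).\tag{9}$$

First take two distinct nodes whose smallest common dyadic block has side $2^j$. A middle gap separates them, so $\delta\ge2^{\theta(j-1)}$. The arc between them stays in the block and uses each edge at most once. Its length is at most $C2^{jn}\le C\delta^\nu$.

For general points, there are three cases.

- They lie on one edge. Then the arc has length $\delta$.
- They lie on distinct parallel edges spanning the same coordinate interval. The two lower endpoints are within $\delta$ of each other, and so are the two upper endpoints. The arc in question is no longer than the sum of the arcs joining these two pairs.
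- In every other case, each point is within $\delta$ of an endpoint of its own edge, and these endpoints are within $3\delta$ of each other.

This proves the claim.

Round every corner, within distance $1/4$, by one fixed smooth profile. Call the resulting curve $\Gamma$ and its length $\ell$, which is comparable to $N^n$. Only finitely many configurations occur at unit scale. Hence there is a constant $r_0>0$ such that the nearest-point map onto $\Gamma$ is smooth within distance $3r_0$ of $\Gamma$, away from its ends.

Let $S(X)$ be the signed arclength of the nearest point, measured from the midpoint of $\Gamma$, and let $D(X)=\frac12\operatorname{dist}(X,\Gamma)^2$. After reducing $r_0$, their derivatives of orders $1,\dots,k$ are bounded by a constant, and

$$\tfrac12\le\|\nabla S\|\le2,\qquad\nabla S\perp\nabla D,\qquad\|\nabla D\|=\operatorname{dist}(\cdot,\Gamma).$$

By Eq. (9), $|S(X)-S(Y)|\le C(1+\|X-Y\|)^\nu$. Put

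$$\Psi=\kappa D-S,\qquad\kappa=\frac{2\beta}{\sigma r_0},\qquad\mathcal T=\{\operatorname{dist}(\cdot,\Gamma)\le2r_0,\ |S|\le\ell/3\}.$$

**Step 2: The loss.** For small $\rho$, choose $N$ comparable to $1/\rho$ so that $\rho\mathcal T$ lies in the unit ball. Near $\rho\mathcal T$, let $f_0(x)=\rho^\nu\Psi(x/\rho)$. Then $|f_0|\le C$, and $|\partial^\alpha f_0|\le C\rho^{\nu-|\alpha|}$ for $1\le|\alpha|\le k$.

We check the remainder condition in (F4) for $x,y\in\rho\mathcal T$ at distance $\delta\le2$. If $\delta<r_0\rho$, it follows from Taylor's theorem and $\nu\ge k$. If $\delta\ge r_0\rho$, then $|f_0(x)-f_0(y)|\le C\delta^\nu$, and each derivative of order $1\le j\le k-1$ is at most $C\delta^{\nu-j}$. Hence $|R_\alpha(x,y)|\le C\delta^{\nu-|\alpha|}\le C\delta^{k-|\alpha|}$.

Let $f$ be $c_0$ times the extension given by (F4). Choose the constant $c_0>0$ so that the derivatives of order $k-1$ are $1$-Lipschitz and $\nabla f$ is $\min\{L,\sigma\}$-Lipschitz. Finally, determine $\rho$ by $\varepsilon=c_0\rho^{\nu-1}/2$.

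**Step 3: The iterates cannot take a shortcut.** Write $X^l=x^l/\rho$, and let $X^0$ be the midpoint of $\Gamma$. Suppose that $\operatorname{dist}(X^{l-1},\Gamma)\le r_0$ and $|S(X^{l-1})|\le\ell/4$. By Eq. (3),

$$\sigma\|\Delta^l\|^2\le\|\nabla f(x^{l-1})\|\,\|\Delta^l\|+\tfrac\sigma2\|\Delta^l\|^2.$$

Thus $\|X^l-X^{l-1}\|\le C\rho^{\nu-2}$. Since $\nu>2$, the step lies in the interior of $\mathcal T$ when $\rho$ is small. Consequently, $w^l=c_0\rho^{\nu-1}\nabla\Psi(X^l)$ and $\|w^l\|\ge\varepsilon$.

The two inequalities in Eq. (3) together give

$$\Psi(X^{l-1})-\Psi(X^l)\ge\frac\sigma\beta\,\|X^l-X^{l-1}\|\,\|\nabla\Psi(X^l)\|.$$

Using $\|\nabla\Psi\|\ge\kappa\operatorname{dist}(\cdot,\Gamma)$ and $\|\nabla S\|\le2$, we obtain

$$\kappa\big(D(X^l)-D(X^{l-1})\big)\le2\|X^l-X^{l-1}\|\Big(1-\frac{\operatorname{dist}(X^l,\Gamma)}{r_0}\Big).$$

If $\operatorname{dist}(X^l,\Gamma)>r_0$, the left side is positive and the right side is not. Hence $\operatorname{dist}(X^l,\Gamma)\le r_0$.

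By induction, these conclusions hold until $|S|$ exceeds $\ell/4$. Each stage changes $S$ by at most $C\rho^{\nu-2}$. Therefore

$$\mathcal N(\varepsilon)\ge c\,\ell\rho^{2-\nu}\ge c\,\rho^{-(n+\nu-2)}\ge c\,\varepsilon^{-1-(n-1)/(\nu-1)}.\qquad\square$$
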